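# Optimal Gradient Complexity of Box- and $l_p$-constrained Least Squares via Reweighted Level Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately least squares can be solved over an $l_p$ ball with $T$ gradient evaluations, when the design is bounded as an operator from $l_q$ to $l_2$. For $1<p\le q\le\infty$ and large dimension, the minimax error has the exact order $T^{-2-\max\{2,q^*\}(1/p-1/q)}$, where $q^*$ is the conjugate exponent of $q$. This is polynomially smaller than the optimal error for general smooth convex functions, unless $q=2$ or $p=q<2$. In particular, the optimal rate over a box is $1/T^2$, although the Frank–Wolfe rate $1/T$ is essentially optimal there for general smooth objectives. We also find the dependence on the dimension for all $p$ and $q$. The bounds match up to constants, except for a squared logarithm when $p=1$ and $q<2$. The upper bounds are attained by a deterministic algorithm called RLP, and the lower bounds hold for randomized methods.

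**MSC2020 subject classifications:** Primary 90C25, 68Q25; secondary 90C20, 62J07

## 1 Introduction

Constraining the coefficients is one of the most common ways to regularize a linear model. The lasso [25] uses an $l_1$ ball, bridge regression [5] uses an $l_p$ ball, and bounded-variable least squares [23] uses a box. On large data sets these estimators are computed by first-order methods, whose cost is usually measured by the number of gradient evaluations.

All three are instances of the problem

$$\min_{\beta\in\mathbb R^d,\ \|\beta\|_p\le R}\|Y-X\beta\|_2^2,\qquad\text{where }\|X\beta\|_2^2\le L\|\beta\|_q^2\ \text{ for all }\beta. \tag{1.1}$$

For $q=1$ the assumption bounds the norms of the columns of $X$, and for $q=2$ it bounds the largest singular value. For $q=p$ it bounds the curvature constant of the Frank–Wolfe method [8].

When $p=q=2$, the optimal error after $T$ gradients is of order $LR^2/T^2$ [19, 20]. As Guzmán and Nemirovski [7] point out, the least squares instances behind this lower bound rely on rotational invariance. To treat other norms they passed to the class of all smooth convex functions. They showed in particular that on a box the Frank–Wolfe rate $1/T$ is optimal up to a logarithm. Motivated by regression, Guzmán [6] then asked for the optimal rates when $p\ne q$. For general smooth convex functions, Martínez-Rubio et al. [16] recently answered this question up to logarithms; see also [15] for the $l_1$ ball.

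These results do not determine the complexity of the regression problem (1.1) itself, because the hard instances of [7] are smoothed maxima of affine functions. For quadratics, Ouyang [21] obtained the rate $O(1/T^3)$ when $(p,q)=(1,2)$. The matrix game algorithm of Karmarkar et al. [10] gives this rate up to logarithms for $(p,q)=(1,1)$, provided the optimal residual is zero and products with both $X$ and its transpose are available. To our knowledge, the complexity of (1.1) for general $(p,q)$ has remained open. This paper makes three contributions.

1. We find the minimax error of (1.1) as a function of $T$ and $d$, up to constants depending only on $p$ and $q$, whenever $p>1$ or $q\ge2$. In the remaining case a squared logarithm separates our bounds. See Theorems 2.2 and 2.3.
2. We show that least squares is polynomially easier than smooth convex minimization for most pairs $p\le q$ (Table 1). On an arbitrary rectangle, and with any known convex penalty, it admits the dimension-free rate $1/T^2$ (Corollary 2.5).
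3. We introduce the *reweighted level projection* algorithm, RLP for short, which attains all the upper bounds (Theorem 3.1).

The transpose of a matrix $A$ is written $A'$, and $\preceq$ is the positive semi-definite order. The standard basis vectors are $e_1,\dots,e_d$. For $p\in[1,\infty]$, the exponent $p^*$ satisfies $1/p+1/p^*=1$, and $B_p^d$ is the unit $l_p$ ball of $\mathbb R^d$. We set $\|X\|_{q\to r}=\max_{\|\beta\|_q\le1}\|X\beta\|_r$. The letter $C$ denotes an absolute constant that may change from line to line.

Section 2 defines the oracle model and states the main results. Section 3 presents RLP and derives the upper bound. Section 4 lists the remaining questions. The two longer proofs are in Appendices A and B.

## 2 The Complexity of Constrained Least Squares

### 2.1 Definition

Replacing an objective $F(\beta)$ by $F(R\beta)/(LR^2)$, we may assume $L=R=1$. For general $L$ and $R$, every error bound below is multiplied by $LR^2$.

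Let $\mathcal Q_q$ be the class of functions on $\mathbb R^d$ of the form

$$F(\beta)=\beta'A\beta+b'\beta+c,\qquad A=A',\qquad 0\le\beta'A\beta\le\|\beta\|_q^2\ \text{ for all }\beta.$$

It contains every least squares objective with $\|X\|_{q\to2}\le1$.

**Definition 2.1.** A *$T$-query method* observes $(F(\beta),\nabla F(\beta))$ at no more than $T$ points of $\mathbb R^d$ and then outputs a feasible point $\widehat\beta$. The query points and the output are measurable functions of the earlier answers and of a random seed. The *minimax error* is

$$\mathcal E_{p,q}(d,T)=\inf_{\text{methods}}\ \sup_{F\in\mathcal Q_q}\ \mathbb E\Big[F(\widehat\beta)-\min_{B_p^d}F\Big].$$

As in [6, 7, 19], only queries are counted. Since $d+1$ queries reveal $F$, we consider $T\le d$. For $p<q$ put

$$\alpha=2+\max\{2,q^*\}\Big(\frac1p-\frac1q\Big).$$

Thus $\alpha=2+2/p-2/q$ if $q\ge2$, and $\alpha=3-q^*/p^*$ if $q<2$. In both cases $\alpha\le4$. The rate that governs the problem is

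$$\rho_{p,q}(d,T)=\begin{cases}\min\big\{d^{2/p^*}T^{-3},\ T^{-\alpha}\big\}&\text{if }p<q,\\[3pt] \min\big\{d^{2/p^*}T^{-3},\ d^{2/q-2/p}\,T^{-2}\big\}&\text{if }p\ge q.\end{cases} \tag{2.1}$$

### 2.2 Upper Bound

The upper bound allows additional constraints and a penalty. Let $K\subset B_p^d$ be a known nonempty compact convex set, and let $h$ be a known continuous convex function on $K$. Write $\Phi=F+h$ and $\Phi^*=\min_K\Phi$. Put $\omega_{p,q}=(p^*)^2$ if $p<2$ and $q<2$, and $\omega_{p,q}=1$ otherwise.

**Theorem 2.2.** *Let $1\le p,q\le\infty$ and $1\le T\le d$. There is a deterministic $T$-query method whose output $\widehat\beta\in K$ satisfies the following for every $F\in\mathcal Q_q$.*

**(i)** *If $p>1$ or $q\ge2$, then $\Phi(\widehat\beta)-\Phi^*\le C\,\omega_{p,q}\,\rho_{p,q}(d,T)$.*

**(ii)** *If $p=1$ and $q<2$, then $\Phi(\widehat\beta)-\Phi^*\le C\min\{\log(ed),\,q^*\log(eT)\}^2\,T^{-3}$.*

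The proof is in Section 3.

### 2.3 Lower Bound

The lower bound already holds for noiseless regression.

**Theorem 2.3.** *Let $1\le p,q\le\infty$, $T\ge1$ and $d\ge3600\,T$. For every randomized $T$-query method there are a design $X$ with $\|X\|_{q\to2}\le1$ and a vector $\beta^*\in B_p^d$ such that, on the objective $\|X\beta^*-X\beta\|_2^2$,*

$$\mathbb E\,\|X\beta^*-X\widehat\beta\|_2^2\ \ge\ c_q\,\rho_{p,q}(d,T).$$

*The constant $c_q>0$ depends only on $q$.*

Appendix A contains the proof.

### 2.4 Minimax Rates

The two theorems together give our main result.

**Corollary 2.4.** *Suppose that $p>1$ or $q\ge2$. For all $d\ge3600\,T$,*

$$c_q\,\rho_{p,q}(d,T)\le\mathcal E_{p,q}(d,T)\le C\,\omega_{p,q}\,\rho_{p,q}(d,T).$$

*The same bounds hold if only deterministic methods, or only least squares objectives, are allowed.*

If $p=1$ and $q<2$, then $\rho_{p,q}(d,T)=T^{-3}$, and the bounds differ by the squared logarithm in Theorem 2.2(ii).

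Table 1 compares Corollary 2.4 with the optimal rates for all convex functions that are smooth in the $l_q$ norm [6, 7, 16].

**Table 1.** Optimal rates in large dimension. The middle column omits logarithms. The last column is exact up to constants for $d\ge3600\,T^{\max\{1,q^*/2\}}$.

| Setting | Smooth convex functions | Least squares |
|---|---|---|
| $p=q=\infty$ (box) | $T^{-1}$ | $T^{-2}$ |
| $2<p=q<\infty$ | $T^{-1-2/p}$ | $T^{-2}$ |
| $1<p=q\le2$ | $T^{-2}$ | $T^{-2}$ |
| $1\le p<q$ and $q\ge2$ | $T^{-1-2/p}$ | $T^{-2-2/p+2/q}$ |
| $1<p<q<2$ | $T^{-2-2(1/p-1/q)}$ | $T^{-2-q^*(1/p-1/q)}$ |

The exponent improves by $1-2/q$ when $q\ge2$, and by $(q^*-2)(1/p-1/q)$ when $1<q<2$. Corollary 2.4 also covers designs with normalized columns ($q=1$), where the minimax error is of order $d^{2/p^*}/T^3$ for every $p>1$.

The case $p=q=\infty$ can be stated without reference to any norm.

**Corollary 2.5.** *Let $\mathcal I=\prod_{i=1}^d[s_i,t_i]$ be a bounded rectangle with $s_i<t_i$, and let $h$ be a known continuous convex penalty on $\mathcal I$. Suppose that $\|X(\beta-\tilde\beta)\|_2^2\le D$ for all $\beta,\tilde\beta\in\mathcal I$, with $D$ known. Then $T$ queries suffice to minimize $\|Y-X\beta\|_2^2+h(\beta)$ over $\mathcal I$ with error at most $CD/T^2$. For $h=0$ and $d\ge3600\,T$, this order is optimal.*

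*Proof.* Substitute $\beta=(s+t)/2+\operatorname{diag}((t-s)/2)\,v$ with $v\in B_\infty^d$. The assumption becomes $\|X\operatorname{diag}((t-s)/2)\|_{\infty\to2}^2\le D/4$. Apply Theorems 2.2 and 2.3 with $p=q=\infty$. For $T>d$ the problem can be solved exactly. $\square$

## 3 RLP Algorithm for Solving Constrained Least Squares

RLP tests whether a given level $\ell$ is attainable. It maintains a low-rank lower model of $F$. Among the points where the model of $\Phi$ is at most $\ell$, it queries one that minimizes a weighted separable potential.

A first query at $0$ gives $b$ and $c$. After that, a query at $v$ gives $Av$. For a subspace $V$, let $P_V$ be the orthogonal projection onto $A^{1/2}V$, and put

$$M_V=A^{1/2}P_VA^{1/2}.$$

If the columns of $U$ span $V$, then $M_V=AU(U'AU)^{+}U'A$, where $+$ denotes the pseudo-inverse. Hence $M_V$ is known once a spanning set of $V$ has been queried. The definition gives

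$$0\preceq M_V\preceq M_{\tilde V}\preceq A\quad\text{for }V\subset\tilde V,\qquad (A-M_V)v=0\quad\text{for }v\in V. \tag{3.1}$$

The algorithm builds increasing subspaces $V_k$. We write $M_k=M_{V_k}$ and

$$\Phi_k(\beta)=\beta'M_k\beta+b'\beta+c+h(\beta).$$

By (3.1), the functions $\Phi_k$ are convex, $\Phi_k\le\Phi_{k+1}\le\Phi$, and $\Phi_k=\Phi$ on $K\cap V_k$.

The algorithm also maintains vectors $\sigma_k\in[0,\infty)^d$ and index sets $S_k$. Given an integer $N$, they define the potential $\psi_k$ as follows.

**(P1)** If $p\ge2$, put $\Lambda=2\sqrt{N^3\rho_{p,q}(d,N)}$ and

$$\psi_k(\beta)=\sum_{i=1}^d\Big(|\beta_i|^p+(\sigma_{k,i}/\Lambda)^{2-p^*}\beta_i^2\Big).$$

Here $0^0=1$, and the term $|\beta_i|^p$ is omitted when $p=\infty$.

**(P2)** If $1<p<2$ and $q<2$, put

$$\psi_k(\beta)=\sum_{i=1}^d(1+\sigma_{k,i}^2)\,|\beta_i|^p.$$

**(P3)** If $p<2\le q$, put $\tau=(64/N)^{1/p}$ and

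$$\psi_k(\beta)=\sum_{i=1}^d\big(1+\mathbf 1\{i\in S_k\}\big)\varphi(\beta_i),\qquad \varphi(x)=\begin{cases}x^2&\text{if }|x|\le\tau,\\ 2\tau|x|-\tau^2&\text{if }|x|>\tau.\end{cases}$$

> **Algorithm 1: RLP**
>
> **Input:** a level $\ell$ and an integer $N\ge1$.
>
> **Initialization:** $V_0=\{0\}$, $\sigma_0=0$, $S_0=\emptyset$.
>
> **For** $k=0,1,\dots,N+1$:
>
> 1. Let $K_k=\{\beta\in K:\Phi_k(\beta)\le\ell\}$. If $K_k=\emptyset$, stop and report that $\ell<\Phi^*$.
> 2. Let $z_k$ minimize $\psi_k$ over $K_k$, and query $z_k$.
> 3. Set $\eta_k=z_k'(A-M_k)z_k$ and $g_k=(A-M_k)z_k/\sqrt{\eta_k}$, with $g_k=0$ if $\eta_k=0$.
> 4. Set $\sigma_{k+1,i}=(\sigma_{k,i}^2+g_{k,i}^2)^{1/2}$ for every $i$.
> 5. In case (P3), set $S_{k+1}=S_k\cup\{i:|z_{k,i}|\ge\tau\}$ and query $e_i$ for each new index $i$. Otherwise set $S_{k+1}=\emptyset$.
> 6. Let $V_{k+1}$ be the span of $V_k$, $z_k$ and $\{e_i:i\in S_{k+1}\}$.
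>
> **Output:** a minimizer $\widehat\beta$ of $\Phi$ over $K\cap V_{N+2}$, and the value $\Phi(\widehat\beta)$.

Every minimization in Algorithm 1 is a convex program with known data. Ties are broken by the smallest Euclidean norm.

**Theorem 3.1.** *Suppose that $p>1$ or $q\ge2$. Let $F\in\mathcal Q_q$ and $1\le N\le d$. Algorithm 1 makes at most $4N$ queries. It either reports correctly that $\ell<\Phi^*$, or returns $\widehat\beta\in K$ with*

$$\Phi(\widehat\beta)\le\ell+C\,\omega_{p,q}\,\rho_{p,q}(d,N).$$

The proof, given in Appendix B, has two steps. First, if the model error $\eta_k$ is at most $\eta$ in half of the iterations, then the output exceeds the level by at most $8\eta/N$. Second, a large $\eta_k$ forces an increase in quantities that are monotone and bounded, so it cannot occur often.

Several ingredients come from earlier work. Level methods are due to Lemaréchal et al. [14] and were accelerated by Lan [12]. Bounding the movement of a point selected from nested sublevel sets is the approach of [16, 17]. Charging unproductive queries to the improvement of a low-rank model is central to [10]. For $p=\infty$, the weights in (P1) are those of AdaGrad [3, 18], applied here to the vectors $g_k$. Their size is controlled by the argument behind the little Grothendieck theorem [22]. For the box alone, that theorem can also be combined with diagonally adaptive accelerated methods [4, 9], although we have not seen this consequence recorded.

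*Proof of Theorem 2.2.* (i) Let $\varepsilon_N=C\omega_{p,q}\rho_{p,q}(d,N)$, where $C\ge1$ is the constant of Theorem 3.1. Since $\alpha\le4$, (2.1) gives $\varepsilon_N\le x^4\varepsilon_{xN}$ for $x\ge1$.

We maintain numbers $\ell_-,\ell_+$ and a point $\beta\in K$ with $\ell_-\le\Phi^*\le\Phi(\beta)\le\ell_+$. Initially, let $\beta$ minimize $\Phi_0$ over $K$, and take $\ell_-=\Phi_0(\beta)$ and $\ell_+=\ell_-+\varepsilon_1$. This is valid because $\beta'A\beta\le\|\beta\|_q^2\le\rho_{p,q}(d,1)$.

A bisection step runs Algorithm 1 with $\ell=(\ell_-+\ell_+)/2$. If it reports $\ell<\Phi^*$, we set $\ell_-=\ell$. Otherwise we set $\beta=\widehat\beta$ and $\ell_+=\Phi(\widehat\beta)$. Either way, the gap $\delta=\ell_+-\ell_-$ becomes at most $\delta/2+\varepsilon_N$.

Perform five bisection steps for each of $N=2,4,\dots,2^J$. If the gap is at most $4\varepsilon_{N/2}\le64\varepsilon_N$ before stage $N$, then afterwards it is at most $64\varepsilon_N/32+2\varepsilon_N=4\varepsilon_N$. So the final gap is at most $4\varepsilon_{2^J}$, and at most $40\cdot2^J$ queries are used.

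If $T<80$, take $J=0$, which uses one query. Otherwise take the largest $J$ with $40\cdot2^J\le T$. In both cases $T/80<2^J\le T$, and the error is at most $4\cdot80^4\varepsilon_T$.

(ii) Since $K\subset B_1^d\subset B_r^d$, part (i) applies with any $r>1$ in place of $p$. The choice $r^*=2+\log d$ gives $\rho_{r,q}(d,T)\le e^2T^{-3}$. If $q>1$, the choice $r^*=q^*(2+\log T)$ gives $\rho_{r,q}(d,T)\le T^{q^*/r^*-3}\le eT^{-3}$. In both cases $\omega_{r,q}\le(r^*)^2$, and we use the better choice. $\square$

## 4 Conclusion and Future Perspectives

We have found the first-order minimax error of least squares over $l_p$ balls for designs bounded from $l_q$ to $l_2$, up to constants, whenever $p>1$ or $q\ge2$. In this range randomization does not improve the order. In most geometries the quadratic structure gives a polynomial gain over general smooth convex minimization.

Three questions remain. The exact logarithmic factor for $p=1$ and $q<2$ is not determined here. RLP solves a convex program in each iteration, and we make no claim about its arithmetic cost; cheaper iterations with the same rates would be useful. Finally, our potentials are separable, so matrix regression over Schatten balls will need a noncommutative replacement for them.

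## Appendix A. Proof of Theorem 2.3

We first show that a few queries cannot distinguish a solvable Gaussian system from one with an extra equation. The Wishart conditioning argument is that of Braverman et al. [2], and related rank testing bounds appear in [24].

**Lemma A.1.** *Let $G$ be a $\nu\times(k+1)$ matrix with independent $\mathcal N(0,1)$ entries, and let $W=G'G$. A deterministic procedure adaptively chooses $t\le k$ vectors $v_j$ and observes $Wv_j$. The total variation distance between the laws of the observations under $\nu=k$ and under $\nu=k+1$ is at most $\sqrt{t/(2(k-t+1))}$.*

*Proof.* By linearity we may assume that the queries are orthonormal. Choose orthonormal coordinates in which $v_1$ is the first basis vector. Write $G=(g\ \ G_2)$, $a=\|g\|_2^2$ and $\xi=G_2'g/\|g\|_2$. Then

$$W=\begin{pmatrix}a&\sqrt a\,\xi'\\ \sqrt a\,\xi&\xi\xi'+\widetilde W\end{pmatrix},\qquad \widetilde W=G_2'\Big(I-\frac{gg'}{a}\Big)G_2.$$

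Conditioning on $g$ shows that $a$, $\xi$ and $\widetilde W$ are independent. Moreover $a\sim\chi^2_\nu$, the vector $\xi$ is standard Gaussian, and $\widetilde W$ is a standard Wishart matrix with $\nu-1$ degrees of freedom.

The first answer is equivalent to $(a,\xi)$. Given this answer, the remaining queries are adaptive orthonormal queries to $\widetilde W$. By induction, the observations are distributed as a function, not depending on $\nu$, of independent variables $a_1,\xi_1,\dots,a_t,\xi_t$. Here $a_j\sim\chi^2_{\nu-j+1}$ and $\xi_j\sim\mathcal N(0,I_{k+1-j})$.

The log-ratio of the densities of $\chi^2_{n+1}$ and $\chi^2_n$ is $\frac12\log x$ plus a constant. Their symmetrized Kullback–Leibler divergence is therefore

$$\tfrac12\big(\mathbb E\log\chi^2_{n+1}-\mathbb E\log\chi^2_n\big)\le\tfrac12\big(\mathbb E\log\chi^2_{n+2}-\mathbb E\log\chi^2_n\big)=\frac1n,$$

by the recurrence of the digamma function. Summing over $j$, the divergence between the two laws of the observations is at most $t/(k-t+1)$. Pinsker's inequality finishes the proof. $\square$

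The next lemma is a standard construction of Kashin type [11]. Euclidean sections are also used to transfer lower bounds in [7].

**Lemma A.2.** *If $m\ge200k$, there is a $k\times m$ matrix $Q$ such that*

$$QB_p^m\supset\tfrac18m^{1/p^*}B_2^k\qquad\text{and}\qquad\|Q\|_{q\to2}\le C_q\max\{\sqrt k,\ m^{1/q^*}\},$$

*where $C_q$ depends only on $q$.*

*Proof.* Let the entries of $Q$ be independent random signs. Fix a unit vector $u\in\mathbb R^k$ and $r\in[2,\infty)$. The function $Q\mapsto\|Q'u\|_r$ is convex and $1$-Lipschitz in the Frobenius norm. By Khintchine's inequality its mean is at most $\sqrt r\,m^{1/r}$.

A convex $1$-Lipschitz function of independent signs exceeds its mean by more than $x$ with probability at most $e^{-x^2/8}$ [1, Theorem 6.10]. Take $x=6\sqrt k$ and a union bound over a $\frac12$-net of the sphere with at most $5^k$ points. With probability at least $0.94$,

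$$\|Q'\|_{2\to r}\le2\sqrt r\,m^{1/r}+12\sqrt k. \tag{A.1}$$

We require (A.1) for $r=2$, and also for $r=q^*$ if $2<q^*<\infty$. The case $r=2$ gives $\|Q'\|_{2\to2}\le15\sqrt m$, hence $\|Q'\|_{2\to r}\le15m^{1/r}$ for $r\in[1,2]$. Also $\|Q'\|_{2\to\infty}=\sqrt k$. Since $\|Q\|_{q\to2}=\|Q'\|_{2\to q^*}$, the norm bound follows for every $q$.

Each coordinate $\xi$ of $Q'u$ has $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$, so $\mathbb E|\xi|\ge1/\sqrt3>1/2$ by Hölder's inequality. Thus $\mathbb Ee^{-|\xi|/4}\le1-\frac18+\frac1{32}\le e^{-3/32}$, and

$$\mathbb P\big(\|Q'u\|_1\le m/4\big)\le e^{-m/32}.$$

Take a $\frac1{120}$-net of the sphere with at most $241^k$ points. Since $241^ke^{-m/32}<1/2$, some $Q$ satisfies the required cases of (A.1) and has $\|Q'u\|_1>m/4$ on the whole net.

As $\|Q'\|_{2\to1}\le15m$, this $Q$ has $\|Q'u\|_1\ge m/8$ for every unit vector $u$. Comparing support functions gives $QB_\infty^m\supset(m/8)B_2^k$. It remains to use $B_p^m\supset m^{-1/p}B_\infty^m$. $\square$

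We now prove the theorem. Put $k=18T$ and fix an integer $m$ with $3600T\le m\le d$. Take $Q$ from Lemma A.2 and pad it with $d-m$ zero columns. Set

$$\lambda=576\sqrt k\,m^{-1/p^*},\qquad\kappa=40\sqrt k\,\lambda\,\|Q\|_{q\to2}.$$

Then $\lambda QB_p^d\supset72\sqrt k\,B_2^k$. Write the matrix of Lemma A.1 as $G=(Z\ \ \zeta)$, where $\zeta$ is the last column, and define

$$F_G(\beta)=\kappa^{-2}\|\lambda ZQ\beta+\zeta\|_2^2=\kappa^{-2}v'Wv,\qquad v=\begin{pmatrix}\lambda Q\beta\\1\end{pmatrix}.$$

Run the given method on $F_G$, extending its rules arbitrarily to answers that do not come from $\mathcal Q_q$. Each query can be simulated by one product with $W$, and one further product reveals $F_G(\widehat\beta)$.

If $\nu=k+1$, then $\min_\theta\|Z\theta+\zeta\|_2^2\sim\chi_1^2$. Hence $\kappa^2F_G(\widehat\beta)\ge1/16$ with probability at least $0.8$. Apply Lemma A.1 with $t=T+1$, conditionally on the seed. The total variation distance is at most $1/4$, so for $\nu=k$,

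$$\mathbb P\big(\kappa^2F_G(\widehat\beta)\ge1/16\big)\ge0.55. \tag{A.2}$$

From now on let $\nu=k$ and $\theta^*=-Z^{-1}\zeta$. The kernel of $G$ is a uniformly distributed line, spanned by $(\theta^{*\prime},1)'$. Therefore $\|\theta^*\|_2^2$ is distributed as a ratio $\chi_k^2/\chi_1^2$.

Both $\mathbb P(\chi^2_k>20k)$ and $\mathbb P(\chi_1^2<1/256)$ are at most $0.05$. The standard bound $\mathbb E\|Z\|_{2\to2}\le2\sqrt k$ [13] gives $\mathbb P(\|Z\|_{2\to2}>40\sqrt k)\le0.05$. Consequently the event

$$E=\big\{\|\theta^*\|_2\le72\sqrt k,\ \ \|Z\|_{2\to2}\le40\sqrt k\big\}$$

has probability at least $0.85$. On $E$, the design $X=(\lambda/\kappa)ZQ$ satisfies $\|X\|_{q\to2}\le1$, and $\theta^*=\lambda Q\beta^*$ for some $\beta^*\in B_p^d$. Thus $F_G(\beta)=\|X\beta^*-X\beta\|_2^2$ is an admissible instance.

The event $E$ and the event in (A.2) occur together with probability at least $0.4$. Hence some fixed $G\in E$ has expected error at least

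$$\frac1{40\kappa^2}\ \ge\ \frac{c_q'\,m^{2/p^*}}{T^2\max\{T,\ m^{2/q^*}\}}, \tag{A.3}$$

where $c_q'>0$ depends only on $q$. It remains to choose $m$.

- If $p\ge q$, take $m=d$. The right side of (A.3) equals $c_q'\rho_{p,q}(d,T)$.
- If $p<q$ and $q\ge2$, take $m=3600T$. The right side is at least $c_q'T^{-\alpha}/C$.
- If $p<q<2$, take $m=\min\{d,\lceil3600T^{q^*/2}\rceil\}$. Then $m^{2/q^*}\le7200T$, so the right side is at least $c_q'\min\{d^{2/p^*},T^{q^*/p^*}\}\,T^{-3}/7200$.

In each case the error is at least $c_q\rho_{p,q}(d,T)$. $\square$

## Appendix B. Proof of Theorem 3.1

Since $\Phi_k\le\Phi$, an empty set $K_k$ implies $\ell<\Phi^*$. So a report in Step 1 is always correct.

For a differentiable convex function $f$, let $D_f(y,x)=f(y)-f(x)-\nabla f(x)'(y-x)$. Whenever $z_k$ is defined and $k\ge1$, put

$$u_k=z_k-z_{k-1},\qquad\Delta_k=\psi_k(z_k)-\psi_{k-1}(z_{k-1}).$$

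The potentials $\psi_k$ are nonnegative, convex, differentiable and nondecreasing in $k$. Because $z_k\in K_k\subset K_{k-1}$, the optimality of $z_{k-1}$ gives $\nabla\psi_{k-1}(z_{k-1})'u_k\ge0$. Therefore

$$\Delta_k\ \ge\ (\psi_k-\psi_{k-1})(z_k)+D_{\psi_{k-1}}(z_k,z_{k-1}), \tag{B.1}$$

where both terms on the right are nonnegative.

**Number of queries.** At most $N+2$ points $z_k$ are queried, and coordinate queries occur only in case (P3). In that case $\varphi(x)\le2\tau^{2-p}|x|^p$, so on $B_p^d$,

$$\psi_k\le4\tau^{2-p}=N\tau^2/16. \tag{B.2}$$

If $|x|\ge\tau$, then for every $y$,

$$\varphi(y)+D_\varphi(y,x)=2\varphi(y)-2\tau\operatorname{sign}(x)\,y+\tau^2\ge\tau^2/2.$$

Together with (B.1) this yields $\Delta_{k+1}\ge(\tau^2/2)\,\#(S_{k+1}\setminus S_k)$. Summing and using (B.2), we obtain

$$\#S_k\le N/8\quad\text{whenever }z_k\text{ is defined}. \tag{B.3}$$

The last completed iteration adds at most $\tau^{-p}=N/64$ further indices, since $\|z_k\|_p\le1$. The total number of queries is at most $N+2+9N/64\le4N$.

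From now on assume that the algorithm does not stop early, so that $z_0,\dots,z_{N+1}$ are defined.

**Lemma B.1.** *If $\eta_k\le\eta$ for at least $N/2$ indices $k\in\{1,\dots,N\}$, then $\Phi(\widehat\beta)\le\ell+8\eta/N$.*

*Proof.* Let $k_1<\dots<k_J$ be these indices, and put $\gamma_j=2/(j+1)$. Define $x_0=z_0$ and $x_j=(1-\gamma_j)x_{j-1}+\gamma_jz_{k_j}$. Then $x_{j-1}\in K\cap V_{k_j}$. By (3.1) and the convexity of $\Phi_{k_j}$,

$$\Phi(x_j)=\Phi_{k_j}(x_j)+\gamma_j^2\eta_{k_j}\le(1-\gamma_j)\Phi(x_{j-1})+\gamma_j\ell+\gamma_j^2\eta.$$

Subtracting $\ell$ and multiplying by $j(j+1)$ gives

$$j(j+1)\big(\Phi(x_j)-\ell\big)\le(j-1)j\big(\Phi(x_{j-1})-\ell\big)+4\eta.$$

Hence $\Phi(\widehat\beta)\le\Phi(x_J)\le\ell+4\eta/(J+1)$. $\square$

It therefore suffices to prove that

$$\eta_k\le C\,\omega_{p,q}\,N\rho_{p,q}(d,N)\quad\text{for at least }N/2\text{ indices }k\in\{1,\dots,N\}. \tag{B.4}$$

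We need two properties of the vectors $g_k$. By (3.1), $g_k$ is orthogonal to $V_k$, which contains $z_{k-1}$. Since $g_k'z_k=\sqrt{\eta_k}$, it follows that

$$\sqrt{\eta_k}=g_k'u_k\qquad(k\ge1). \tag{B.5}$$

Next, if $\eta_k>0$, adding $z_k$ to $V_k$ increases $P_{V_k}$ by $ww'$, where $w=(I-P_{V_k})A^{1/2}z_k/\sqrt{\eta_k}$. As $A^{1/2}w=g_k$, we have $M_{k+1}\succeq M_k+g_kg_k'$. This also holds when $\eta_k=0$. Summing over $k$,

$$\sum_{k=0}^N(g_k'\beta)^2\le\beta'A\beta\le\|\beta\|_q^2\qquad\text{for all }\beta. \tag{B.6}$$

**Lemma B.2.** *Let $\sigma=\sigma_{N+1}$. Then:*

**(i)** *$\|\sigma\|_\infty\le1$, and $\|g_k\|_{q^*}\le1$ for $0\le k\le N$;*

**(ii)** *$\|\sigma\|_{q^*}\le2\sqrt N$;*

**(iii)** *$\|\sigma\|_{r^*}\le2N^{1/2-1/r+1/q}$ whenever $2\le r\le q$.*

*Proof.* Part (i) follows from (B.6), by taking $\beta=e_i$ and by duality.

By (B.6) and the Cauchy–Schwarz inequality, $\|\sum_k\xi_kg_k\|_{q^*}\le\|\xi\|_2$ for all $\xi\in\mathbb R^{N+1}$. If $\xi$ is standard Gaussian, the $i$-th coordinate of this sum has mean absolute value $\sqrt{2/\pi}\,\sigma_i$. Jensen's inequality gives $\sqrt{2/\pi}\,\|\sigma\|_{q^*}\le\sqrt{N+1}$, which implies (ii).

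For (iii), multiply the coordinates of $\beta$ in (B.6) by independent random signs and take expectations. This gives $\sum_i\sigma_i^2\beta_i^2\le\|\beta\|_q^2$. By duality, $\|\sigma\|_a\le1$ for $1/a=1/2-1/q$. The number $\theta=1-2/r+2/q$ lies in $[0,1]$ and satisfies $1/r^*=\theta/q^*+(1-\theta)/a$. Hölder's inequality and (ii) now give $\|\sigma\|_{r^*}\le(2\sqrt N)^\theta$. $\square$

We verify (B.4) for each of the three potentials.

**Case (P1): $p\ge2$.** Lemma B.2(i) gives $\|\sigma\|_{p^*}\le d^{1/p^*}$. If $p<q$, part (iii) gives $\|\sigma\|_{p^*}\le2N^{1/2-1/p+1/q}$. If $p\ge q$, part (ii) gives $\|\sigma\|_{p^*}\le2d^{1/q-1/p}\sqrt N$. Comparing with (2.1), we get $\|\sigma\|_{p^*}\le\Lambda$.

Put $a=p^*\in[1,2]$ and $w_k=\sigma_k/\Lambda$, so that $\|w_k\|_a\le1$ for $k\le N+1$. Hölder's inequality gives $\sum_iw_{k,i}^{2-a}\beta_i^2\le\|w_k\|_a^{2-a}\|\beta\|_p^2$. Thus $\psi_k\le2$ on $K$. With $\Gamma_k=\sum_i(w_{k+1,i}^a-w_{k-1,i}^a)$, telescoping gives

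$$\sum_{k=1}^N\Delta_k\le2,\qquad\sum_{k=1}^N\Gamma_k\le2.$$

For finite $p$, Clarkson's inequality reads $|x|^p+|y|^p\ge2|\frac{x+y}2|^p+2|\frac{y-x}2|^p$. Bounding $|\frac{x+y}2|^p$ from below by the tangent at $x$ shows that $D_{|\cdot|^p}(y,x)\ge2|\frac{y-x}2|^p$. So (B.1) implies

$$\Delta_k\ge\sum_i\Big(2|u_{k,i}/2|^p+w_{k-1,i}^{2-a}u_{k,i}^2\Big), \tag{B.7}$$

where the first term is omitted if $p=\infty$.

Fix $k$ and $i$ with $g_{k,i}\neq0$. Abbreviate $\gamma=|g_{k,i}|/\Lambda$, $w=w_{k-1,i}$, $u=u_{k,i}$ and $\delta=w_{k+1,i}^a-w^a$. Since $w_{k+1,i}^2\ge w^2+\gamma^2$ and $x\mapsto x^{a/2}$ is concave,

$$\delta\ge\tfrac a2\gamma^2(w^2+\gamma^2)^{a/2-1}\ge\tfrac13\gamma^2\max\{w,\gamma\}^{a-2}.$$

There are three possibilities.

- If $\gamma\le w$, then $\gamma|u|\le\frac12w^{2-a}u^2+\frac12\gamma^2w^{a-2}\le w^{2-a}u^2+6\delta$.
- If $\gamma>w$ and $p<\infty$, Young's inequality gives $\gamma|u|\le2|u/2|^p+2\gamma^a\le2|u/2|^p+6\delta$.
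- If $\gamma>w$ and $p=\infty$, then $|u|\le2$ and $a=1$, so $\gamma|u|\le6\delta$.

Summing over $i$ and using (B.5) and (B.7), we find $\sqrt{\eta_k}\le\Lambda(\Delta_k+6\Gamma_k)$. Hence $\sum_{k=1}^N\sqrt{\eta_k}\le14\Lambda$. At least $N/2$ indices therefore satisfy

$$\eta_k\le(28\Lambda/N)^2=56^2N\rho_{p,q}(d,N),$$

which is (B.4).

**Case (P2): $1<p<2$ and $q<2$.** By Lemma B.2(i), $\psi_k\le2$ on $K$. Put

$$\mu_{k,i}=\max\{|z_{k-1,i}|,|z_{k,i}|\},\qquad b_{k,i}=u_{k,i}^2\,\mu_{k,i}^{p-2},$$

with $b_{k,i}=0$ if $\mu_{k,i}=0$. The derivative of $|x|^p$ is locally absolutely continuous. The second derivative is at least $\mu^{p-2}/p^*$ almost everywhere on $[-\mu,\mu]$. So (B.1) gives

$$\Delta_k\ge\sum_ig_{k-1,i}^2|z_{k,i}|^p+\frac1{2p^*}\sum_ib_{k,i}. \tag{B.8}$$

At least one of $|z_{k,i}|$ and $|u_{k,i}|$ is at least $\mu_{k,i}/2$. Hence $\mu_{k,i}^p\le4|z_{k,i}|^p+4b_{k,i}$. Apply this at $k$ and at $k+1$, and use $|z_{k,i}|\le\mu_{k+1,i}$, to get

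$$\mu_{k,i}^p\le16|z_{k+1,i}|^p+16b_{k+1,i}+4b_{k,i}.$$

Multiplying by $g_{k,i}^2\le1$, summing over $i$ and using (B.8), we obtain

$$\sum_ig_{k,i}^2\mu_{k,i}^p\le32p^*(\Delta_k+\Delta_{k+1}). \tag{B.9}$$

By (B.5) and the Cauchy–Schwarz inequality,

$$\eta_k\le\Big(\sum_ib_{k,i}\Big)\Big(\sum_ig_{k,i}^2\mu_{k,i}^{2-p}\Big).$$

For any $r\in[2,p^*]$, the terms of the second sum factor as

$$g^2\mu^{2-p}=(g^2\mu^p)^{1-r/p^*}\,(|g|^r)^{2/p^*}\,(\mu^p)^{(r-2)/p^*}.$$

The three exponents are nonnegative and sum to one, and $\sum_i\mu_{k,i}^p\le2$. Hölder's inequality, (B.8) and (B.9) therefore yield

$$\eta_k\le4p^*\Delta_k\,\big(32p^*(\Delta_k+\Delta_{k+1})\big)^{1-r/p^*}\,\|g_k\|_r^{2r/p^*}.$$

Now $\sum_{k=1}^N(\Delta_k+\Delta_{k+1})\le4$ and $\sum_{k=1}^N\|g_k\|_2^2\le\|\sigma\|_2^2\le d$. So at least $N/2$ indices satisfy both $\Delta_k+\Delta_{k+1}\le16/N$ and $\|g_k\|_2^2\le4d/N$. For these indices, and for every $r\in[2,p^*]$,

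$$\eta_k\le C(p^*)^2N^{r/p^*-2}\,\|g_k\|_r^{2r/p^*}.$$

We use the following choices of $r$.

- Taking $r=2$ gives $\eta_k\le C(p^*)^2d^{2/p^*}N^{-2}$.
- If $p<q$, take $r=q^*$. Since $\|g_k\|_{q^*}\le1$, we get $\eta_k\le C(p^*)^2N^{1-\alpha}$.
- If $p\ge q$, take $r=p^*$. Since $\|g_k\|_{p^*}\le d^{1/q-1/p}$, we get $\eta_k\le C(p^*)^2d^{2/q-2/p}N^{-1}$.

By (2.1), these bounds prove (B.4).

**Case (P3): $p<2\le q$.** Consider an index $k\in\{1,\dots,N\}$ with $S_{k+1}=S_k$. For $i\in S_k$ we have $e_i\in V_k$, so $g_{k,i}=0$. For $i\notin S_k$, both $|z_{k-1,i}|$ and $|z_{k,i}|$ are less than $\tau$, so $D_\varphi(z_{k,i},z_{k-1,i})=u_{k,i}^2$. By (B.5) and (B.1),

$$\eta_k\le\|g_k\|_2^2\sum_{i\notin S_k}u_{k,i}^2\le\|g_k\|_2^2\,\Delta_k.$$

We discard three groups of indices.

- By (B.3), at most $N/8$ indices have $S_{k+1}\ne S_k$.
- By (B.2), at most $N/8$ indices have $\Delta_k>\tau^2/2$.
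- Lemma B.2(iii) with $r=2$ gives $\sum_{k=1}^N\|g_k\|_2^2\le4N^{2/q}$. So at most $N/4$ indices have $\|g_k\|_2^2>16N^{2/q-1}$.

At least $N/2$ indices remain, and they satisfy $\eta_k\le8\tau^2N^{2/q-1}\le CN^{1-\alpha}$. Finally, $N\le d$ and $q\ge2$ imply $d^{2/p^*}N^{-3}\ge N^{-1-2/p}\ge N^{-\alpha}$, so $\rho_{p,q}(d,N)=N^{-\alpha}$. This proves (B.4) in the last case, and the theorem follows from Lemma B.1. $\square$
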